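\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\vn}{{\bm{\nu}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Vol}{Vol}

\title{A Short Proof of Robust Certification for Laplace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

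\begin{document}
\maketitle

\begin{abstract}
Thorpe and Wang proved that Laplace learning on a random geometric graph with length scale $\eps$ and label rate $\beta$ withstands adversarial displacements of size $c\sqrt\beta\eps$. Their proof rests on a random walk estimate and on the pointwise consistency of the graph Laplacian. We give a short, self-contained proof that needs neither. One Chernoff bound shows that an exponential function, halved at the labeled nodes, is superharmonic at the unlabeled interior nodes of every attacked graph. The maximum principle then gives the theorem. The argument also removes a logarithm from the error bound.
\end{abstract}

\noindent\textbf{Keywords:} Laplace learning; Adversarial robustness; Maximum principle

\section{Introduction}\label{sec:Intro}

Let $\vx_1,\dots,\vx_N\in\bbR^d$ be feature vectors. Write $\xi_i=1$ if the label $\ell(\vx_i)\in\bbR$ is observed and $\xi_i=0$ if it is not. Given symmetric weights $W_{ij}\ge0$, \emph{Laplace learning} \citep{zhu03} fills in the missing labels by solving
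\begin{equation}\label{eq:var}
\text{minimize }\sum_{i,j}W_{ij}(u_i-u_j)^2\ \text{ over } u\in\bbR^N \text{ with } u_i=\ell(\vx_i)\text{ whenever }\xi_i=1 .
\end{equation}
For binary classification, node $i$ is assigned the class $\one_{u_i\ge1/2}$. In a geometric graph the weights are computed from the distances $|\vx_i-\vx_j|$. An adversary who moves the features therefore changes the graph, and with it the prediction.

\citet{thorpe22} certified \eqref{eq:var} against such attacks. Suppose the features are random, edges have length of order $\eps$, and each node is labeled with probability $\beta\ge\eps^2$. Their main theorem says that, with high probability and away from the boundary of the domain, displacements of size $c\sqrt\beta\eps$ change $u$ by $O(\eps/\sqrt\beta)$, up to a logarithm. This paper gives a simpler proof of that theorem.

\subsection{Our Contribution}

The proof of \citet{thorpe22}, the only one we know of, has three layers. The first is an error estimate of \citet{calder23}, proved by martingale methods for a random walk stopped at the labels. That estimate has four hypotheses: three degree bounds and pointwise consistency with a continuum operator. The second layer verifies them for the clean sample, using \citet{calder19}. The third verifies them again after the attack, separately for two classes of kernels, and introduces an auxiliary Dirichlet problem to account for the displaced labels.

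We replace all three layers by a single fact. Let $\hat\vx_j$ be the attacked features, $\vn$ a coordinate direction, and $\lambda$ a small multiple of $\sqrt\beta/\eps$. Then
\[
j\longmapsto(2-\xi_j)\exp(\lambda\,\vn\cdot\hat\vx_j)
\]
is strictly superharmonic at the unlabeled interior nodes. Informally, averaging over neighbors raises the exponential by a relative amount that is a small multiple of $\beta$, while the factor $2-\xi_j$ lowers the average by a fixed multiple of $\beta$. We bound the contribution of each neighbor by its worst case over all attacks. This leaves one sum of independent variables with negative mean, which a Chernoff bound controls. No result on graph Laplacians or random walks is quoted. Table~\ref{tab:summary} compares the outcomes.

\begin{table}[ht]
\centering\small
\caption{The two certificates. Both hold with probability at least $1-CNe^{-cN\beta\eps^d}$.}
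\label{tab:summary}
\medskip
\begin{tabular}{cccc}
\toprule
Tolerance $\delta$ & Radius & Non-increasing kernel & Reference\\
\midrule
$C\frac{\eps}{\sqrt\beta}\log\frac{\sqrt\beta}{\eps}$ & $c\sqrt\beta\eps$ & Lipschitz or indicator & \citet{thorpe22}\\[4pt]
$C\frac{\eps}{\sqrt\beta}$ & $\frac14\sqrt\beta\eps$ & no regularity needed & Theorem~\ref{thm:robust}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Works}

The scale $\eps/\sqrt\beta$ comes from \citet{calder23}, who identify it as the distance a random walk travels before it meets a label. Our barrier is an analytic expression of that mechanism. Deducing robustness by comparing both the clean and the attacked solution with $\ell$ is the strategy of \citet{thorpe22}, whose notion of robustness adapts that of \citet{wang18}.

Barriers on random geometric graphs appear in \citet{calder19}, \citet{calder20}, \citet{calder23} and \citet{garcia20}, where they are combined with pointwise consistency. The construction closest to ours is in the last of these papers, whose barriers for noisy regression contain a random correction at each node. The condition that every node has a labeled neighbor is also used by \citet{calder24}. Maximizing the ratio of a solution to a positive supersolution is a classical device \citep[Chapter~2]{protter67}, and the exponential moment method goes back to Bernstein and \citet{chernoff52}.

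\subsection{Organization}

Section~\ref{sec:theory} gives the assumptions and results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} contains the complete proofs. Appendix~\ref{app:endpoint}, on which the proofs do not depend, explains a degeneracy of the original statement at $\beta=\eps^2$.

\subsection{Notation}

Points of $\bbR^d$ are written in bold, and $E$ is the set of the $2d$ signed coordinate vectors. Functions on the graph are indexed by $\{1,\dots,N\}$, so clean and attacked solutions have the same domain. The letters $c,C$ stand for positive constants that depend only on the domain $\Omega$, the density $\rho$ and the kernel $\eta$ introduced below. Their values may differ between occurrences.

\section{Main Theory}\label{sec:theory}

\subsection{Preliminaries and Assumptions}

We work with the following model.
\begin{enumerate}
\item[(A1)] The domain $\Omega\subset\bbR^d$ is a bounded Lipschitz domain.
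\item[(A2)] The $\vx_i$ are independent samples from a measure $\mu$ on $\Omega$ whose density $\rho$ is Lipschitz and satisfies $\inf_\Omega\rho>0$.
\item[(A3)] The $\xi_i$ are Bernoulli$(\beta)$ variables, independent of each other and of the features. The function $\ell:\Omega\to\bbR$ is $L$-Lipschitz.
\item[(A4)] The weights are $W_{ij}=\eta(|\vx_i-\vx_j|/\eps)$, where $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, at least $1$ on $[0,1]$, and zero on $[2,\infty)$.
\end{enumerate}
This contains the setting of \citet{thorpe22}. They take $\rho$ of class $C^2$ (with uniform bounds, as in \citealp{calder23}) and require $\eta$ to be Lipschitz or an indicator. Their weights carry a factor $\eps^{-d}$, which has no effect on \eqref{eq:var}.

An \emph{$r$-perturbation} is any family $\hat\vx_1,\dots,\hat\vx_N\in\bbR^d$ with $|\hat\vx_i-\vx_i|\le r$ for all $i$. It may be chosen with full knowledge of the data. Labeled nodes may move, but they keep their labels. Set
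\[
\hat W_{ij}=\eta(|\hat\vx_i-\hat\vx_j|/\eps),\qquad (\hat\cL f)_i=\sum_{j}\hat W_{ij}(f_i-f_j).
\]
By convexity, the minimizers $\hat u$ of \eqref{eq:var} with the weights $\hat W_{ij}$ are exactly the solutions of
\begin{equation}\label{eq:EL}
(\hat\cL\hat u)_i=0\quad\text{if }\xi_i=0,\qquad\qquad \hat u_i=\ell(\vx_i)\quad\text{if }\xi_i=1 .
\end{equation}
The clean solution $u$ is the special case $\hat\vx_i=\vx_i$.

\subsection{Robustness of Laplace Learning}

\begin{definition}[\textbf{$\delta$-Robustness Radius}; \citealp{thorpe22}]
Let $D_N$ denote the clean dataset and let $\Omega'\subset\Omega$. Then $\cR_\delta(\Omega',u,D_N)$ is the infimum of those $r>0$ for which some $r$-perturbation, moving only nodes in $\Omega'$, achieves $\max_i|u_i-\hat u_i|>\delta$.
\end{definition}

One may instead let every node move and measure the change only in $\Omega'$, which is the situation treated in the proof of \citet{thorpe22}. The main theorem covers both versions.

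\begin{theorem}[\textbf{$\delta$-Robustness of Laplace Learning}]\label{thm:robust}
Assume (A1)--(A4). There are constants $C_0,C,c>0$ with the following property. Let $\eps\in(0,1)$ and $\beta\in[\eps^2,1]$, put
\[
r_{\max}=\frac{\sqrt\beta\,\eps}{4},\qquad
\delta=\frac{CL\eps}{\sqrt\beta},\qquad
\tau=\frac{C_0\eps}{\sqrt\beta}\log\frac{\sqrt\beta}{\eps},
\]
and let $\Omega'\subset\Omega$ satisfy $\dist(\Omega',\partial\Omega)\ge\tau$. With probability at least $1-CNe^{-cN\beta\eps^d}$, every $r_{\max}$-perturbation satisfies
\begin{enumerate}
\item[(a)] $|u_i-\hat u_i|\le\delta$ whenever $\vx_i\in\Omega'$;
\item[(b)] $|u_i-\hat u_i|\le\delta$ for all $i$, if only nodes in $\Omega'$ are moved.
\end{enumerate}
In particular, $\cR_\delta(\Omega',u,D_N)\ge r_{\max}$.
\end{theorem}

\begin{remark}\label{rem:log}
The range of $\beta$, the radius, the boundary margin and the probability are those of \citet{thorpe22}. Their tolerance is $C\eps\beta^{-1/2}\log(\sqrt\beta/\eps)$, which tends to zero as $\beta\downarrow\eps^2$. Taken literally, their statement fails in this limit (Appendix~\ref{app:endpoint}), so the logarithm has to be understood as bounded away from zero. Theorem~\ref{thm:robust} implies their statement as printed on $\beta\ge(1+\kappa)\eps^2$, for any fixed $\kappa>0$ and with $C$ depending on $\kappa$. It implies it on the whole range when $\log$ is read as $\max\{1,\log\}$ in the tolerance.
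\end{remark}

The certificate for classification follows under the same margin condition as in their paper.

\begin{corollary}\label{cor:class}
In the setting of Theorem~\ref{thm:robust}, suppose that $\Vol\{|\ell-\frac12|\le t\}\le At$ for all $t>0$. There is a set $\Omega_\delta\subset\Omega$ with $\mu(\Omega\setminus\Omega_\delta)\le C(A\delta+\tau)$ such that, with probability at least $1-CNe^{-cN\beta\eps^d}$, no $r_{\max}$-perturbation changes the class of a node in $\Omega_\delta$.
\end{corollary}

Both results come from a bound on the distance between the attacked solution and the true labels.

\begin{theorem}\label{thm:error}
Assume (A1)--(A4). There are constants $b,C,c>0$ with the following property. Let $\eps\in(0,1)$, $\beta\in[\eps^2,1]$ and $r\in[0,\eps/4]$, and put
\[
h=\frac{\eps}{\sqrt\beta}+\frac r\beta .
\]
With probability at least $1-CNe^{-cN\beta\eps^d}$, for every $r$-perturbation the system \eqref{eq:EL} has a unique solution, and
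\[
|\hat u_k-\ell(\vx_k)|\le CL\left(h+e^{-b\dist(\vx_k,\partial\Omega)/h}\right)\qquad\text{for all }k .
\]
\end{theorem}

The two terms in $h$ are equal at $r=\sqrt\beta\eps$, which accounts for the size of $r_{\max}$.

\section{Conclusions}\label{sec:conc}

The robustness certificate for Laplace learning follows from one tail bound and the maximum principle. Because the labels are built into the barrier, neither the clean nor the attacked graph has to be compared with a continuum operator. \citet{thorpe22} also suggest two extensions that we have not treated: estimates up to the boundary, and $k$-nearest neighbor graphs. Near the boundary our argument loses the cancellation of the odd term in \eqref{eq:Y} below.

\appendix

\section{Proofs of the Main Results}\label{app:proofs}

Let $\eps,\beta,r,h$ be as in Theorem~\ref{thm:error}, and note that $\eps\le h$ and $r\le h$. Call node $i$ \emph{interior} if $\dist(\vx_i,\partial\Omega)\ge3\eps$. All the probability theory is in the following lemma.

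\begin{lemma}\label{lem:barrier}
There is a constant $a\in(0,\frac14]$, depending only on $\Omega,\rho,\eta$, such that with probability at least $1-CNe^{-cN\beta\eps^d}$ the following hold for every $r$-perturbation.
\begin{enumerate}
\item[(i)] For each node $i$ there is a labeled node $j$ with $\hat W_{ij}>0$.
\item[(ii)] For each $\vn\in E$, the function $\phi_j=(2-\xi_j)\exp(a\,\vn\cdot\hat\vx_j/h)$ satisfies $(\hat\cL\phi)_i>0$ at every unlabeled interior node $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and condition on $(\vx_i,\xi_i)$. For $j\ne i$ put
\[
\vz_j=\frac{\vx_j-\vx_i}{\eps},\qquad
\hat\vz_j=\frac{\hat\vx_j-\hat\vx_i}{\eps},\qquad
\chi_j=\xi_j\one_{|\vz_j|\le1/2}.
\]
Then $|\hat\vz_j-\vz_j|\le\sigma:=2r/\eps\le\frac12$, so (A4) gives
\begin{equation}\label{eq:W}
\chi_j\le\xi_j\hat W_{ij},\qquad \hat W_{ij}\le\eta(0)\one_{|\vz_j|<3}.
\end{equation}
By (A2) and the interior cone property of Lipschitz domains, $c\beta\eps^d\le\bbE\chi_j\le C\beta\eps^d$. Hence some $\chi_j$ equals $1$, and (i) holds at $i$, except with probability at most $(1-c\beta\eps^d)^{N-1}$.

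For (ii), suppose that $i$ is unlabeled and interior, and fix $\vn\in E$. Let $s=a\eps/h$, with $a\in(0,\frac14]$ to be chosen. The definition of $h$ and the assumption $\eps\le\sqrt\beta$ give
\begin{equation}\label{eq:s}
s\le a\sqrt\beta,\qquad s(\eps+\sigma+s)\le a\beta+2a\beta+a^2\beta\le 4a\beta .
\end{equation}

\emph{Step 1: removing the adversary.}
If $\hat W_{ij}>0$, then $|\hat\vz_j|<2$, so $t=s\,\vn\cdot\hat\vz_j$ satisfies $|t|\le2s\le\frac12$. Thus $\frac12\le e^t\le1+t+t^2$, and
\[
\frac{\phi_j}{\phi_i}-1=e^t-1-\frac{\xi_j}2e^t\le s\,\vn\cdot\vz_j+s\sigma+4s^2-\frac{\xi_j}4 .
\]
Extend $\eta$ by the value $\eta(0)$ to negative arguments, and let $\omega(q)=\eta(q-\sigma)-\eta(q+\sigma)$, which vanishes for $q\ge3$. Since $\eta$ is monotone, $|\hat W_{ij}-\eta(|\vz_j|)|\le\omega(|\vz_j|)$. Together with \eqref{eq:W}, this shows for every $j\neq i$ that $\hat W_{ij}(\phi_j/\phi_i-1)\le Y_j$, where
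\begin{equation}\label{eq:Y}
Y_j=s\,\eta(|\vz_j|)\,\vn\cdot\vz_j+3s\,\omega(|\vz_j|)+(s\sigma+4s^2)\eta(0)\one_{|\vz_j|<3}-\frac{\chi_j}4 .
\end{equation}
Therefore $(\hat\cL\phi)_i\ge-\phi_i\sum_{j\ne i}Y_j$, and it suffices to show that $\sum_{j\ne i}Y_j<0$. The $Y_j$ are independent and identically distributed, and they do not involve the perturbation.

\emph{Step 2: the mean is negative.}
As $i$ is interior, $\vz_j$ has density $\eps^d\rho(\vx_i+\eps\vz)=\eps^d(\rho(\vx_i)+O(\eps))$ on the ball $|\vz|<3$. The first term of \eqref{eq:Y} is odd in $\vz_j$, so its mean is at most $Cs\eps^{d+1}$. Next,
\[
\int_0^\infty\omega(q)\dd q=\int_{-\sigma}^{\sigma}\eta(q)\dd q\le2\sigma\eta(0),
\]
so in polar coordinates the second term has mean at most $Cs\sigma\eps^d$. The third has mean at most $Cs(\sigma+s)\eps^d$. By \eqref{eq:s},
\[
\bbE Y_j\le Cs(\eps+\sigma+s)\eps^d-c\beta\eps^d\le(4Ca-c)\beta\eps^d,
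\]
with $C,c$ independent of $a$. Fix $a$ so small that $\bbE Y_j\le-\frac c2\beta\eps^d$.

\emph{Step 3: the Chernoff bound.}
We have $|Y_j|\le Cs\one_{|\vz_j|<3}+\chi_j$ and $s^2\le\beta$. Hence $|Y_j|\le C$ and $\bbE Y_j^2\le C\beta\eps^d$. For a sufficiently small constant $\theta>0$ it follows that
\[
\bbE e^{\theta Y_j}\le1+\theta\,\bbE Y_j+\theta^2\,\bbE Y_j^2\le1-c\beta\eps^d .
\]
By Markov's inequality, $\bbP(\sum_{j\ne i}Y_j\ge0)\le(1-c\beta\eps^d)^{N-1}\le Ce^{-cN\beta\eps^d}$. A union bound over $i$ and $\vn$ finishes the proof.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:barrier}. Part (i) gives the following form of the maximum principle.
\begin{itemize}
\item[(MP)] If $f$ attains its maximum at a node $i$ with $(\hat\cL f)_i=0$, then it also attains its maximum at a labeled node.
\end{itemize}
Indeed, the terms $\hat W_{ij}(f_i-f_j)$ are nonnegative and sum to zero, so $f_j=f_i$ whenever $\hat W_{ij}>0$.

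\begin{proof}[Proof of Theorem~\ref{thm:error}]
By (MP) applied to $\pm\hat u$, any solution of \eqref{eq:EL} lies between the smallest and the largest label. In particular the homogeneous system has only the zero solution, so the square system \eqref{eq:EL} is uniquely solvable.

Fix $k$ and let $g_j=\hat u_j-\ell(\vx_k)$, so that $|g_j|\le L\diam\Omega$ for all $j$. Define
\[
\Phi_j=(2-\xi_j)\sum_{\vn\in E}\exp\big(a\,\vn\cdot(\hat\vx_j-\vx_k)/h\big).
\]
This is a positive combination of the functions in Lemma~\ref{lem:barrier}(ii), so $\hat\cL\Phi>0$ at the unlabeled interior nodes. Put $b=a/\sqrt d$. Since $e^{ar/h}\le2$, and $\max_{\vn\in E}\vn\cdot\vy\ge|\vy|/\sqrt d$ for every $\vy\in\bbR^d$,
\[
\Phi_k\le8d,\qquad \Phi_j\ge\tfrac12e^{b|\vx_j-\vx_k|/h}\quad\text{for all }j .
\]

Let $j$ maximize $|g_j|/\Phi_j$ and call the maximum $M$. Then $|g_k|\le8dM$, so it remains to bound $M$, which we may assume positive. For one choice of sign, $\pm g-M\Phi$ attains its maximum, zero, at $j$. Its Laplacian there is nonnegative, that is,
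\[
\pm(\hat\cL g)_j\ge M(\hat\cL\Phi)_j .
\]
At an unlabeled interior node the left side is zero and the right side is positive. This leaves two cases.
\begin{itemize}
\item If $j$ is labeled, then $|g_j|\le L|\vx_j-\vx_k|$ and $\Phi_j\ge b|\vx_j-\vx_k|/(2h)$. Hence $M\le2Lh/b$.
\item If $j$ is not interior, then $|\vx_j-\vx_k|\ge\dist(\vx_k,\partial\Omega)-3h$. Hence
\[
M\le2e^{3b}L\diam(\Omega)\,e^{-b\dist(\vx_k,\partial\Omega)/h}.
\]
\end{itemize}
In both cases the claimed bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take $r=r_{\max}$, so that $h=\frac54\eps/\sqrt\beta$, and set $C_0=5/(4b)$. If $\dist(\vx_i,\Omega')<3\eps$, then $\dist(\vx_i,\partial\Omega)\ge\tau-3h$, and so $e^{-b\dist(\vx_i,\partial\Omega)/h}\le e^{3b}\eps/\sqrt\beta$. Theorem~\ref{thm:error} applies to both the clean and the attacked data. With a suitable constant in $\delta$ it gives
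\begin{equation}\label{eq:half}
|u_i-\ell(\vx_i)|\le\frac\delta2\quad\text{and}\quad|\hat u_i-\ell(\vx_i)|\le\frac\delta2\qquad\text{whenever }\dist(\vx_i,\Omega')<3\eps .
\end{equation}
This proves (a).

For (b), let $f=\pm(u-\hat u)$, which vanishes at the labeled nodes, and let $i$ maximize $f$. If $i$ is labeled or $\dist(\vx_i,\Omega')<3\eps$, then $f_i\le\delta$. Otherwise node $i$ has not moved, and every node that has moved is more than $2\eps$ from it both before and after the attack. Thus $\hat W_{ij}=W_{ij}$ for all $j$, so $(\hat\cL f)_i=0$, and (MP) gives $f_i=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Let $\Omega_\delta=\{\vx\in\Omega:\dist(\vx,\partial\Omega)\ge\tau,\ |\ell(\vx)-\frac12|>\delta\}$. The strip of width $\tau$ along a Lipschitz boundary has volume at most $C\tau$, so $\mu(\Omega\setminus\Omega_\delta)\le C(A\delta+\tau)$. By \eqref{eq:half} with $\Omega'=\Omega_\delta$, for $\vx_i\in\Omega_\delta$ both $u_i$ and $\hat u_i$ lie on the same side of $\frac12$ as $\ell(\vx_i)$.
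\end{proof}

\section{The Tolerance Near the Critical Label Rate}\label{app:endpoint}

We justify the claim in Remark~\ref{rem:log} that the tolerance cannot vanish as $\beta\downarrow\eps^2$. Take $\Omega=(0,1)$, $\rho=1$, $\ell(x)=x$, $\eta=\one_{[0,1]}$ and $\Omega'=(\frac14,\frac34)$. Fix any $0<r\le\eps\le\frac1{100}$, and let $\beta\in[\eps^2,2\eps^2]$. By the Glivenko--Cantelli theorem, with probability tending to one as $N\to\infty$, every subinterval of $\Omega$ of length $r/3$ contains an unlabeled node, and at least a fraction $\beta/2$ of the neighbors of each node are labeled.

On this event, suppose that $\cR_\delta(\Omega',u,D_N)\ge r$. Exchanging the positions of two unlabeled nodes of $\Omega'$ at distance less than $r$ is an admissible attack, and it exchanges their predictions. These predictions therefore differ by at most $\delta$. Chaining such pairs, we find that $u$ oscillates by at most $2\delta/r$ over the unlabeled nodes of $\Omega'$.

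At an unlabeled node $x_i\in[0.3,0.7]$, split the equation $\sum_jW_{ij}(u_i-u_j)=0$ into its labeled and unlabeled terms. This gives $|u_i-x_i|\le\eps+4\delta/(r\beta)$. Comparing two such nodes at distance at least $\frac13$ yields
\[
\frac13\le2\eps+\frac{10\delta}{r\beta},\qquad\text{and so}\qquad\delta\ge\frac{r\eps^2}{40}.
\]
For $\beta$ equal or sufficiently close to $\eps^2$, the set $\Omega'$ satisfies the boundary margin condition, while $C\eps\beta^{-1/2}\log(\sqrt\beta/\eps)$ is below this lower bound. Since $\eps$ and $r$ may be taken arbitrarily small, no choice of constants makes the literal tolerance valid there.

\end{document}
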